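# Sub-$n$-grams Are Near-stationary Points: A Short Proof by Comparing Two Attention Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context $n$-grams pause at the losses of lower-order counting estimators. Varre, Yüce and Flammarion (2025) account for this by bounding the population gradient, at parameters that implement a $k$-gram, by the squared error of that estimator and a remainder exponentially small in the weight scale. We give a short, self-contained proof of their theorem. The gradient on one sequence is a difference of two attention averages. At a $k$-gram, everything in this difference cancels except one term, whose expectation is the bias of the estimator. The proof covers every order and vocabulary size and makes explicit the factors hidden in the original notation. Examples show that these factors cannot be dropped.

## 1 Introduction

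In-context learning tends to appear abruptly, after long periods in which the loss barely moves (Olsson et al., 2022). On Markov data these periods have a concrete description: the model predicts with unigram counts, then with bigram counts, and so on (Edelman et al., 2024).

Varre et al. (2025) trace the pauses to the loss landscape. They construct parameters $\theta_*^k$ at which a two-layer transformer computes the $k$-gram estimator, and their Theorem 4.1 states that the gradient there is small. Their proof computes the Jacobians of self-attention, composes them across both layers, and estimates each block of the resulting tensors. In the end only one block contributes. This suggests a question:

> *Is there a single cancellation behind these estimates?*

There is. Our contributions are the following.

- In Section 3, we express the gradient through the scalar attention logits, so that no Jacobian of the output is needed.
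- In Section 4, we prove the theorem. One lemma handles the whole transformer. Two lemmas on counts then explain why the *square* of the estimation error appears, although the gradient is linear in that error. The original proof asserts this step without an argument.
- In Appendix B, which the proof does not use, we show that the qualifications in the statement are necessary.

### 1.1 Related Work

**In-context $n$-grams.** The model, the construction and the theorem are due to Varre et al. (2025), and we know of no other proof. We keep two of their ideas: attended positions share a history, and the next token can be averaged conditionally on that history. We invoke none of their lemmas. Nichani et al. (2024) and Chen et al. (2024) analyze training in related models. D'Angelo et al. (2026) describe the smoothed estimators that such circuits compute at finite scale.

**Gradients as differences of averages.** Lemma 3.1 is an instance of Fisher's identity for latent-variable models, familiar from Boltzmann machines (Ackley et al., 1985). Litman (2025) and Agarwal et al. (2025) give related formulas for attention logits.

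**Counting estimators.** Lemma 4.3 uses the classical linearization of a ratio estimator (Cochran, 1977, Chapter 6). Lemma 4.4 exchanges local patterns, a device used by Kesten (1963) for self-avoiding walks. Han et al. (2021) obtain much finer prediction bounds for smoothed counts.

## 2 Problem Setting

We recall the task and the architecture of Varre et al. (2025).

**Notation.** Tokens lie in $[S]$, and $e_1,\dots,e_S$ is the standard basis of $\mathbb R^S$. The input is $x^T=(x_1,\dots,x_T)$ and the next token is $y=x_{T+1}$. We set $x_i=x_1$ for $i\le0$. Norms are Euclidean, or Frobenius for matrices. Constants in $O(\cdot)$ depend only on $k$. Those in $O_\tau(\cdot)$ may also depend on the source $p_\tau$.

### 2.1 The In-context $n$-gram Task

A source $p_\tau$ is drawn from a prior and generates $(x^T,y)$. Each source is a time-homogeneous Markov chain of order $n-1$. As in Appendix H of Varre et al., it is stationary and ergodic: the chain of $(n-1)$-histories starts from its invariant law and is irreducible and aperiodic on the support of that law. A string is *admissible* if it has positive probability.

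We use two standard properties of such chains. For some $\gamma_\tau>0$:

- **(M1)** If $|f|,|g|\le1$, where $f$ depends on the tokens up to time $i$ and $g$ on those from time $i+t$ on, then $\operatorname{Cov}(f,g)=O_\tau(e^{-\gamma_\tau t})$.
- **(M2)** An admissible string of length at most $n$ is absent from $x^T$ with probability $O_\tau(e^{-\gamma_\tau T})$.

The first follows from geometric convergence to equilibrium (Levin and Peres, 2017, Theorem 4.9). The second holds because, from every state, the string appears within a fixed number of steps with positive probability. If all transition probabilities are at least $\delta$, then every string of length $n$ has conditional probability at least $\delta^n$ given the past. Both properties then hold with $\gamma_\tau=\delta^n/n$ and constants depending only on $n$.

**Estimators.** Fix $k\le n$ and $T\ge k$. Let $w_i=(x_{i-k+1},\dots,x_{i-1})$ be the history of position $i$, and put $w=w_{T+1}$. Define
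$$
M=\{k\le i\le T: w_i=w\},\qquad M^+=\{1\le i\le T: w_i=w\}.
$$
The $k$-gram estimator $\hat p_k$ is the mean of $e_{x_i}$ over $M$. Let $\tilde p_k$ be the mean over $M^+$, which also admits padded histories. An empty mean is $0$. We write
$$
p_v=\mathbb E_{p_\tau}[e_y\mid w=v],\qquad \mathcal E_\tau=\mathbb E_{p_\tau}\|p_w-\hat p_k\|^2 .
$$

### 2.2 The Simplified Disentangled Transformer

The token embeddings $s_1,\dots,s_S\in\mathbb R^d$ are orthonormal. The parameters are $\theta=\big((A_h,V_h)_{h=1}^{n-1},K,Q\big)$. With $\sigma$ the causal row-wise softmax, the first layer computes $r_i=(r_i^0,\dots,r_i^{n-1})\in\mathbb R^{nd}$, where
$$
r_i^0=s_{x_i},\qquad r_i^h=V_hu_i^h,\qquad u_i^h=\sum_{j\le i}\sigma(A_h)_{ij}\,s_{x_j}.
$$
The second layer forms logits $z_i=\langle Kr_i,Qr_T\rangle$ and outputs
$$
p_\theta(x^T)=\frac{\sum_{i\le T}\exp(z_i)\,e_{x_i}}{\sum_{i\le T}\exp(z_i)}.
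$$
The losses are $\ell=-\log p_\theta(x^T)[y]$, $\ \mathcal L_\tau=\mathbb E_{p_\tau}\ell$ and $\mathcal L=\mathbb E_\tau\mathcal L_\tau$. If $y$ does not occur in $x^T$, then $p_\theta(x^T)[y]=0$ for every $\theta$. Such terms are infinite but independent of $\theta$, and we assign them gradient zero.

## 3 The Cross-entropy Gradient as a Difference of Two Averages

The following identity holds at every $\theta$. Let $Y=\{i\le T:x_i=y\}$. For nonempty $J\subseteq[T]$ and a family $f=(f_i)$, put
$$
\operatorname{Att}_J(f)=\frac{\sum_{i\in J}\exp(z_i)f_i}{\sum_{i\in J}\exp(z_i)}.
$$

**Lemma 3.1.** *If $Y\ne\emptyset$, then $\nabla\ell=\operatorname{Att}_{[T]}(\nabla z)-\operatorname{Att}_Y(\nabla z)$.*

*Proof.* Differentiate $\ell=\log\sum_{i\le T}\exp(z_i)-\log\sum_{i\in Y}\exp(z_i)$. ∎

Any part of $\nabla z_i$ common to the attended positions therefore cancels, and we never need to evaluate it. Moreover $\|\nabla\ell\|\le2\max_i\|\nabla z_i\|$, however small the predicted probability of $y$ is.

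## 4 The Loss Landscape at Sub-$n$-grams

We recall the construction, state the theorem, and then prove it.

### 4.1 The Parameters Representing a $k$-gram

Let $c\ge1$ and $\Pi=\sum_bs_bs_b^\top$. The point $\theta_*^k$ is defined as follows. For $h<k$,
$$
A_h[i,j]=c\,\mathbf 1\{j=\max(i-h,1)\},\qquad V_h=\Pi .
$$
For $h\ge k$, the matrix $A_h$ is arbitrary and $V_h=0$. Finally,
$$
Kr=\sqrt c\,(0,\Pi r^1,\dots,\Pi r^{k-1},0,\dots,0),\qquad
Qr=\sqrt c\,(0,\Pi r^0,\dots,\Pi r^{k-2},0,\dots,0).
$$

### 4.2 The Near-stationarity Theorem

**Theorem 4.1.** *For all $1\le k\le n$, $T\ge k$ and $c\ge1$,*
$$
\|\nabla\mathcal L(\theta_*^k)\|\le\sqrt c\;\mathbb E_\tau\Big[C_\tau\big(1+\sqrt c\,e^{-\gamma_\tau T/2}\big)\,\mathcal E_\tau\Big]+O(c^2Te^{-c}),\tag{1}
$$
*where $C_\tau$ does not depend on $c$ or $T$. If all transition probabilities are at least $\delta$, then $C_\tau$ and $\gamma_\tau$ depend only on $\delta$, $n$ and $S$.*

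Varre et al. write the bound as
$$
\sqrt c\;\mathbb E_\tau\mathbb E_{x^T}\,\mathcal O\big(\|p_w-\hat p_k\|^2\big)+\mathcal O(T\sqrt c\,e^{-c}).\tag{2}
$$
Their Appendix B.1, which states the underlying estimates, lets $\mathcal O$ absorb factors polynomial in $c$. Thus (1) is their theorem with the hidden factors written out.

The limit they consider needs no such factors. Suppose that transitions are at least $\delta$ and that $3\log T\le c\le e^{\gamma_\tau T}$, which includes $c=\Theta(T)$ for large $T$. Then $c^2Te^{-c}=O(\sqrt c/T)$, and Lemma 4.4 absorbs this into the first term of (1). So (2) holds there with constants depending only on $\delta$, $n$ and $S$.

### 4.3 Proof

If $k=1$, then $K=Q=0$, so every $\nabla z_i$ vanishes. If the source emits a single constant sequence, then $Y=[T]$. In both cases $\nabla\ell=0$, and we exclude them from now on. Expectations below are under one source $p_\tau$.

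Put $\varepsilon=Te^{-c}$. Let $B_w$ be the linear map sending $e_b$ to the parameter vector with $K$-component
$$
\sqrt c\,(0,s_{x_T},\dots,s_{x_{T-k+2}},0,\dots,0)\,(s_b,0,\dots,0)^\top
$$
and all other components zero. It depends on the input only through $w$, and it multiplies norms by $\sqrt{c(k-1)}$.

**Lemma 4.2 (One sequence).** *At $\theta_*^k$ we always have $\nabla\ell=O(c)$. If $Y\cap M\neq\emptyset$, then*
$$
\nabla\ell=B_w(\tilde p_k-e_y)+O(c^2\varepsilon).
$$

*Proof.* Set $u_i^0=s_{x_i}$. For $1\le h<k$, each row of $\sigma(A_h)$ has mass at most $\varepsilon$ away from its target. Hence $u_i^h=s_{x_{i-h}}+O(\varepsilon)$, and $\|u_i^h\|\le1$. The derivatives
$$
\partial u_i^h/\partial A_h[i,j]=\sigma(A_h)_{ij}(s_{x_j}-u_i^h)
$$
therefore have norms summing over $j$ to $O(\min(1,\varepsilon))$.

With $K$ and $Q$ held fixed, $z_i=c\sum_{h=1}^{k-1}\langle\Pi r_i^h,\Pi r_T^{h-1}\rangle$, which does not involve the heads $h\ge k$. For the other parameters, the product rule gives
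$$
\begin{aligned}
\nabla_Kz_i&=(Qr_T)r_i^\top, & \nabla_{V_h}z_i&=c\,u_T^{h-1}(u_i^h)^\top+c\,\mathbf 1\{h<k-1\}\,u_i^{h+1}(u_T^h)^\top,\\
\nabla_Qz_i&=(Kr_i)r_T^\top, & \nabla_{A_h}z_i&=O(c\min(1,\varepsilon)).
\end{aligned}
$$
All of these are $O(c)$. By Lemma 3.1 this proves the first claim, and also the second when $c\varepsilon>1$.

Assume $c\varepsilon\le1$. Replace every $u_j^h$ in these formulas by $s_{x_{j-h}}$, at a cost of $O(c\varepsilon)$. The index $i$ then enters only through $w_i$, except in the block $r_i^0=s_{x_i}$ of $\nabla_Kz_i$. So for some $g$ independent of $i$,
$$
\nabla z_i=g+B_we_{x_i}+O(c\varepsilon)\qquad(i\in M^+).\tag{3}
$$

The same replacement gives $z_i=c\,m_i+O(c\varepsilon)$, where $m_i$ counts the places at which $w_i$ and $w$ agree. After division by $e^{c(k-1)}$, the weights $\exp(z_i)$ equal $1+O(c\varepsilon)$ on $M^+$ and sum to $O(\varepsilon)$ off $M^+$. Since $Y$ meets $M^+$, the two averages in Lemma 3.1 are within $O(c\varepsilon)\cdot O(c)$ of the unweighted means of $\nabla z_i$ over $M^+$ and over $Y\cap M^+$. Substitute (3) and subtract. The term $g$ cancels, and $B_w(\tilde p_k-e_y)$ remains. ∎

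This finishes the analysis of the transformer. The rest concerns counts. For an admissible history $v$, define
$$
N_v=\sum_{i=k}^T\mathbf 1\{w_i=v\},\qquad D_v=\sum_{i=k}^T\mathbf 1\{w_i=v\}(e_{x_i}-p_v).
$$
With $\Delta=\hat p_k-p_w$, we have $N_w\Delta=D_w$ and $\|\Delta\|\le2$.

**Lemma 4.3 (Bias).** *For each admissible $v$, $\ \mathbb E[\mathbf 1\{w=v\}(\tilde p_k-p_v)]=O_\tau(1/T)$. Also $\mathcal E_\tau=O_\tau(1/T)$.*

*Proof.* Let $\mu=\mathbb EN_v=(T-k+1)\,\mathbb P(w=v)$ and $\eta=1-N_v/\mu$. On $\{w=v\}$,
$$
\Delta=D_v/\mu+\eta\Delta.\tag{4}
$$
By stationarity, the summands of $D_v$ have mean zero. Summing covariances with (M1) gives
$$
\mathbb E\eta^2=O_\tau(1/T),\qquad\mathbb E\|D_v\|^2=O_\tau(T),\qquad\mathbb E[\mathbf 1\{w=v\}D_v]=O_\tau(1).
$$
Squaring (4) and summing over $v$ yields $\mathcal E_\tau=O_\tau(1/T)$. Taking expectations in (4) and using $\|\eta\Delta\|\le\eta^2+\|\Delta\|^2$ then yields $\mathbb E[\mathbf 1\{w=v\}\Delta]=O_\tau(1/T)$.

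Finally, $|M^+\setminus M|<k$. Distinguishing $N_v\ge\mu/2$ from $N_v<\mu/2$, we get $\|\tilde p_k-\hat p_k\|\le4k/\mu+8\eta^2$ on $\{w=v\}$. This bound has mean $O_\tau(1/T)$. ∎

**Lemma 4.4 (Squared error).** *We have $1/T=O_\tau(\mathcal E_\tau)$.*

*Proof.* Write $D_v(\alpha)$ for the sum $D_v$ computed on a string $\alpha$. We need two facts.

1. There are admissible strings $\alpha,\beta$ of equal length, agreeing in their first $n-1$ and last $n-1$ tokens, with $D_v(\alpha)\ne D_v(\beta)$ for some $v$.
2. $\mathcal E_\tau>0$ for every $T$.

Both are immediate when transitions are at least $\delta$. For the first, take $\alpha=1^n2^{n-1}$, $\beta=1^{n-1}2^n$ and $v=1^{k-1}$. The difference is $e_1-p_v$, of norm at least $\delta$. For the second, the input $1^T$ alone gives $\mathcal E_\tau\ge\delta^{T+2}$. Appendix A checks both facts when some transitions vanish.

Cut $x^T$ into blocks of length $|\alpha|$. Call a block *free* if it equals $\alpha$ or $\beta$, and let $R$ count the free blocks. Condition on their locations and on all other tokens. By the Markov property, the free blocks are then independent, and each equals $\alpha$ with probability $q=p_\tau(\alpha)/(p_\tau(\alpha)+p_\tau(\beta))$. Exchanging one $\beta$ for $\alpha$ preserves $w$ and shifts $D_v$ by $D_v(\alpha)-D_v(\beta)$. Bounding the conditional second moment below by the conditional variance,
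$$
T^2\mathcal E_\tau\ge\mathbb E\big[\mathbf 1\{w=v\}\|D_v\|^2\big]\ge q(1-q)\,\|D_v(\alpha)-D_v(\beta)\|^2\;\mathbb E[\mathbf 1\{w=v\}R].
$$
By (M1), the last expectation is $\mathbb P(w=v)\,\mathbb ER+O_\tau(1)$, which grows linearly in $T$. This proves the claim for large $T$. Fact 2 covers the finitely many other values. ∎

*Proof of Theorem 4.1.* If $Y\cap M=\emptyset$, the admissible string $(w,y)$ is absent from $x^T$. By Lemma 4.2 and (M2),
$$
\nabla\mathcal L_\tau(\theta_*^k)=\mathbb E[B_w(\tilde p_k-e_y)]+O_\tau(ce^{-\gamma_\tau T})+O(c^2\varepsilon).
$$
Conditioning on $w$ replaces $e_y$ by $p_w$, so the expectation equals
$$
\sum_vB_v\,\mathbb E[\mathbf 1\{w=v\}(\tilde p_k-p_v)].\tag{5}
$$
Lemma 4.3 now gives
$$
\|\nabla\mathcal L_\tau(\theta_*^k)\|=O_\tau\big(\sqrt c/T+ce^{-\gamma_\tau T}\big)+O(c^2\varepsilon).\tag{6}
$$
Use $e^{-\gamma_\tau T/2}=O_\tau(1/T)$, apply Lemma 4.4, and average over $\tau$ to obtain (1). When transitions are at least $\delta$, every constant above is bounded in terms of $\delta$, $n$ and $S$. ∎

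### 4.4 Extensions and Perspectives

**The rate.** Lemmas 4.3 and 4.4 show that $\mathcal E_\tau$ has order exactly $1/T$. This corrects the rate $e^{-\Theta(T)}$ quoted after the original theorem. The conclusion drawn there survives: for $c=\Theta(T)$, equation (6) gives a gradient of size $O_\tau(T^{-1/2})$.

**Dirichlet priors.** Let $\delta$ be the least transition probability of the source. The constant in (6) and $1/\gamma_\tau$ are polynomial in $1/\delta$. Under a Dirichlet prior, $\mathbb P(\delta<t)$ is at most a constant times $t^\rho$ for some $\rho>0$. Take $c=3\log T$, use (6) when $\delta\ge c^{-2/\rho}$, and use $\nabla\ell=O(c)$ otherwise. It follows that $\nabla\mathcal L(\theta_*^k)\to0$.

**Limitations.** As in (2), the constant of the first term sits inside the expectation over sources. That expectation can be large or infinite for priors with mass near degenerate chains. Appendix B shows that no single constant serves all sources.

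## 5 Conclusion

At a $k$-gram, the attended positions differ only in the tokens they carry. Conditioning the attention on the next token therefore changes just one term of the averaged logit gradient. The mean of that term is the bias of a ratio of counts, which is bounded by a multiple of its squared error. The argument says nothing about how long training stays near these points.

## A Sources with Vanishing Transitions

We verify the two facts in Lemma 4.4 for any ergodic source that is not constant.

**Fact 1.** For large $L$, the chain of $(n-1)$-histories has closed walks of lengths $L$ and $L+1$ that start at the same state and visit every state. Repeat the first $L+1$ times and the second $L$ times. Together with the initial state, these spell strings $\alpha$ and $\beta$ with equal lengths and matching ends.

Let $\nu_1,\nu_2$ count the strings of length $k$ along the two closed walks, and put $\nu=(L+1)\nu_1-L\nu_2$. Then $\nu\neq0$. Otherwise $L$ would divide every entry of $\nu_1$. As these entries sum to $L$, the first walk would emit only one token.

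Suppose that $D_v(\alpha)=D_v(\beta)$ for all $v$. This says that $\nu(v,b)=\bar\nu(v)\,p_v[b]$, where $\bar\nu(v)=\sum_b\nu(v,b)$. A closed walk enters and leaves each history equally often. Hence $\bar\nu$ is invariant for the irreducible chain on admissible $(k-1)$-histories that appends $b$ to $v$ with probability $p_v[b]$. Its total mass is zero, so $\bar\nu=0$. Then $\nu=0$, a contradiction.

**Fact 2.** By Fact 1, one of the two walks contributes a nonzero amount to $D_v$ per period. So $D_v$ grows linearly along the periodic sequence that this walk generates.

Suppose that $\mathcal E_\tau=0$ for some $T$. Then every admissible input of length $T$ ending in $v$ has $N_v\ge1$ and $D_v=0$. In the two-sided periodic sequence, each occurrence of $v$ is therefore immediately preceded by a run of between $1$ and $T$ occurrences whose contributions sum to zero. Restart from the earliest occurrence in the run and iterate. The backward partial sums stay bounded, which contradicts linear growth. ∎

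## B The Qualifications in the Theorem Are Necessary

For a single source, consider the inequality
$$
\|\nabla\mathcal L_\tau(\theta_*^k)\|\le C\sqrt c\,\big(\mathcal E_\tau+Te^{-c}\big).\tag{7}
$$

**Proposition B.1.** *With $C$ independent of $c$ and $T$, inequality (7) can fail for a fixed source with positive transitions*

*(a) when $T$ is fixed and $c\to\infty$;*

*(b) when $T\to\infty$ and $c=\log T+O(1)$.*

*Even with $C$ polynomial in $c$, it*

*(c) does not hold uniformly over sources with positive transitions;*

*(d) can fail for a stationary periodic source.*

*Proof.* Take $S=d=2$ and $s_b=e_b$. For $k=2$, scaling $V_1$ by $1+t$ scales every logit by $1+t$. If $c\varepsilon\le1$ and $Y\ne\emptyset$, Lemma 3.1 shows that the derivative of $\ell$ in this direction is $c(\max_im_i-\max_{i\in Y}m_i)+O(c\varepsilon)$. Hence
$$
\sqrt2\,\|\nabla\mathcal L_\tau\|\ge c\,\mathbb P(F)-O(c\varepsilon),\tag{8}
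$$
where $F$ is the event that $Y$ and $M^+$ are nonempty and disjoint.

**(a)** Take $k=2$, $T\ge3$ and independent uniform tokens. The outcome $x^T=21\cdots1$, $y=2$ lies in $F$. By (8), the gradient grows linearly in $c$.

**(b)** Take $n=k=3$. Let the odd and even positions be independent stationary chains whose transition matrix $P$ has rows $(7/8,1/8)$ and $(3/8,5/8)$. The invariant law is $\pi=(3/4,1/4)$. Set $e^c=1+T/2$. With $\bar s_i$ the mean of $s_{x_1},\dots,s_{x_i}$, we have exactly
$$
u_i^h=(1-\lambda_i)s_{x_{i-h}}+\lambda_i\bar s_i,\qquad\lambda_i=\frac{2i}{2i+T}\le\frac23 .
$$
Thus $u_T^1=\xi+O(T^{-1/2})$ in probability, where $\xi=(1/2,1/2)$ if $x_{T-1}=2$ and $\xi=(5/6,1/6)$ otherwise. Up to a common shift and an error tending to zero in probability uniformly in $i$,
$$
z_i=-c(1-\lambda_i)G_i-c\lambda_i\kappa_i,
$$
where
$$
G_i=\mathbf 1\{x_{i-1}\ne x_T\}+\max\xi-\xi[x_{i-2}],\qquad\kappa_i=1+\max\xi-\langle\bar s_i,s_{x_T}+\xi\rangle\ge0 .
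$$
For each value of $(x_{T-1},x_T)$, the sequence $\kappa_i$ converges almost surely to some $\kappa\ge1/4$.

Positions with $G_i>0$ have $G_i\ge2/3$, so their total weight is at most $Te^{-2c/9}=o(T/c)$. A position $i=tT/c$ with $G_i=0$ has weight tending to $e^{-2\kappa t}$. This weight is at most $e^{-2t/15}$ for all but finitely many $i$. By the ergodic theorem and Riemann sums in $t$, a position drawn from the attention has $\lambda_i\to0$, and $(x_{i-2},x_i)$ approaches its stationary law conditioned on $G_i=0$.

Now move $V_2$ in the direction $(s_1+s_2)s_2^\top$. The derivative of $z_i$ is $c\,u_i^2[2]$. By Lemma 3.1, the derivative of $\ell/c$ is bounded by $1$ and equals
$$
\mathbf 1\{x_{T-1}=2\}\,\pi_2\,(1-P_{2y}/\pi_y)+o(1)
$$
in probability. Its mean tends to $\pi_2^2\big(1-\sum_bP_{2b}^2/\pi_b\big)=-3/64$. The gradient thus has order $c$, while the right side of (7) has order $\sqrt c$.

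**(c)** Take $n=k=2$, $T\ge4$ even and $c=4\log T$. Let the chain repeat its current token with probability $1/T$. An alternating input followed by $y=x_T$ lies in $F$, so $\mathbb P(F)\ge1/(eT)$.

If $x^T$ contains $Z$ repeats, then $N_w\ge(T-Z)/2-1$ and $N_w\,\hat p_k[x_T]\le Z$. Hence $\|\Delta\|=O((Z+1)/T)$. Since $\mathbb EZ^2\le2$, we get $\mathcal E_\tau=O(T^{-2})$. For large $T$, (8) contradicts (7).

**(d)** Take $n=3$, $k=2$, $T=3j+1$ with $j\ge1$, and the sequence $112112\cdots$ with a uniform phase. Then $\hat p_k=p_w$ exactly and $Y\cap M\ne\emptyset$ always. As $x_1=x_T$, we have $M^+=M\cup\{1\}$. So $\tilde p_k-p_w=(e_2-e_1)/(j+1)$ when $w=2$. The maps $B_1$ and $B_2$ have orthogonal ranges, so (5) has norm at least $\sqrt{2c}/(3j+3)$. By Lemma 4.2, the left side of (7) diverges as $c\to\infty$, while the right side tends to zero. ∎
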